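# Liftable Aggregators: A Dichotomy, and the Hardness of Relational Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed relational models need an aggregator whenever a child has a population of parents. For undirected models with two logical variables per formula, exact inference takes time polynomial in the population size. In this paper we determine which aggregators share this guarantee. We first show that inference is polynomial when the aggregators satisfy linear recurrences with constant coefficients. Then we show that every other aggregator can simulate linear orders. As a result, polynomial-time inference in one fixed network would make every #P₁ function computable in polynomial time on infinitely many inputs. For relational logistic regression the reduction works on all inputs: inference is #P₁-hard with two logical variables, one population, fixed weights and no evidence. Finally, we classify the well-known aggregators. Under the assumption that #P₁ is hard almost everywhere, threshold and modular counting give all the deterministic aggregators with polynomial-time inference.

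## Introduction

A relational probabilistic model is specified once and applied to populations of any size. Lifted inference uses the exchangeability of the individuals to compute its predictions in time polynomial in that size. The basic guarantee is that this is always possible for Markov logic networks (MLNs) (Richardson and Domingos 2006) with two logical variables per formula (Van den Broeck 2011; Van den Broeck, Meert, and Darwiche 2014). With three variables the underlying counting problem is #P₁-hard (Beame et al. 2015).

Directed models also need aggregators. Kazemi et al. (2014) introduced relational logistic regression (RLR), which aggregates using weighted formulae, and approximated many other aggregators with it. They left inference, and the relationship to MLNs, as future work. Several forms of aggregation are known to be compatible with lifted inference:

- Associative and commutative operators on a finite range can be handled within lifted variable elimination (Kisyński and Poole 2009).
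- Fixed thresholds, such as "at least five friends", preserve the two-variable guarantee (Kuželka 2021).
- Modular conditions, such as "an even number of friends", also preserve it (Sun et al. 2026).

These results do not say where the list ends, or whether RLR, mean and majority belong to it.

In this paper, we classify all aggregators that are efficiently computable functions of counts. We prove that an aggregator preserves the two-variable guarantee *if and only if it satisfies a linear recurrence with constant coefficients in each count*. The "only if" direction assumes that some #P₁ function is hard on almost all inputs. For RLR, mean, mode and majority we prove ordinary #P₁-hardness. The same weighted formulae can therefore be tractable when normalized globally, as an MLN, and intractable when normalized for each assignment to the parents, as RLR.

We assume Boolean random variables and rational probabilities. Our results concern exact inference with unobserved relations. They classify aggregators, so a hard aggregator may still occur in some easy networks.

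## Background

### Two-Variable Networks

A **relational belief network** is an acyclic directed graph whose nodes are **parametrized random variables (PRVs)**. A population of $N$ individuals grounds it into a belief network, whose distribution we write as $P_N$. We write $q$ for "$Q=\mathit{True}$". A **formula** is a Boolean combination of equalities and atoms in the logical variables $x$ and $y$. Inside a sum, a formula counts 1 if true and 0 if false.

An **aggregator** is a function $g:\mathbb N^k\to\mathbb Q\cap[0,1]$ computable in time polynomial in the sum of its arguments. A **two-variable network** has nodes of the forms $Q$, $S(x)$ and $R(x,y)$. Each is defined from formulae of its parents in one of three ways:

- A **table** gives a rational probability for each combination of truth values of finitely many formulae in the child's own logical variables.
- A **local aggregation** makes $S(x)$ true with probability $g\big(\sum_yF_1,\dots,\sum_yF_k\big)$.
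- A **global aggregation** makes $Q$ true with probability $g\big(\sum_{x,y}F_1,\dots,\sum_{x,y}F_k\big)$.

AND is the aggregator that is 1 if a count of counterexamples is zero, and 0 otherwise. We call $g$ **liftable** if $P_N(q)$ is computable in time polynomial in $N$ for every fixed two-variable network whose aggregators are $g$ and AND.

### Relational Logistic Regression

An RLR node has a set of **weighted parent formulae (WPFs)** $\langle L,F,w\rangle$, where $L$ is a set of logical variables not in the child. The node is true with probability

$$\operatorname{sigmoid}\Big(\sum_{\langle L,F,w\rangle}w\sum_LF\Big),\qquad \operatorname{sigmoid}(z)=\frac1{1+e^{-z}}.$$

Suppose every $e^w$ is rational, and the child and $L$ together always have at most two logical variables. Then a network of RLR nodes is a two-variable network. The corresponding MLN gives weight $w$ to the conjunction of the child with $F$, and also has two variables per formula.

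### Counting with Unary Input

The class **#P₁** consists of the functions that count the accepting paths of a nondeterministic polynomial-time machine on a unary input (Valiant 1979). A problem is **#P₁-hard** if an oracle for it makes all these functions computable in polynomial time. A polynomial-time algorithm for such a problem would imply E = NE (Book 1974).

A function is **hard almost everywhere** if no algorithm for it meets a polynomial time bound on infinitely many inputs. For instance, #P₁ contains such a function if NP contains a P-bi-immune set (Balcázar and Schöning 1985): count the witnesses for the unary strings.

We use one known hardness result. Kuang et al. (2025, Theorem 3.5) proved that weighted model counting is #P₁-hard for some two-variable sentence in which two relations are required to be reflexive linear orders; see also Tóth et al. (2026). Skolemization (Van den Broeck, Meert, and Darwiche 2014) brings the sentence to the form $\forall x\forall y\,\psi(x,y)$ with $\psi$ quantifier-free. Let its predicates be $R_1,\dots,R_m$, of arity at most two, including the orders $T_1$ and $T_2$.

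Let $Z_n(c_1,\dots,c_m)$ be the number of its models on $n$ individuals in which $T_1,T_2$ are linear orders and exactly $c_t$ pairs $(x,y)$ satisfy the atom of $R_t$. This atom is $R_t(x,y)$, $R_t(x)$ or $R_t$, according to the arity. The numbers $c_t$ determine the weight of a model, so the result has the following consequence.

**Fact 1.** *Computing the table $Z_n$, given $n$ in unary, is #P₁-hard.*

## Recurrent Aggregators

Consider how an aggregator changes when one of its counts is increased.

**Example 1.** Suppose a person with $d$ kind friends is happy with probability $g(d)=1-2^{-d}$, a noisy-OR. Then $2g(d+2)-3g(d+1)+g(d)=0$. Having two more kind friends is thus equivalent to a signed mixture of having one more and having no more. An algorithm that examines the friends one at a time never needs to store a count above one.

Let $e_i$ be the $i$-th unit vector and let $\sigma_i$ be the shift $(\sigma_ig)(d)=g(d+e_i)$. The **$M$-box** is $\{0,\dots,M\}^k$.

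**Definition 1.** An aggregator $g$ is **recurrent** if for every $i$ there is a nonzero rational polynomial $p$ with $p(\sigma_i)g=0$. The **order** $r_g(M)$ is the largest $r$ such that, for some $i$, the functions $g,\sigma_ig,\dots,\sigma_i^{r-1}g$ are linearly independent on the $M$-box.

The order is nondecreasing in $M$. It is at most $(M+1)^k$, and Gaussian elimination computes it in time polynomial in $M$.

As in the theory of weighted automata (Fliess 1974), $g$ is recurrent exactly when $g(d)=\alpha^\top A_1^{d_1}\cdots A_k^{d_k}\beta$ for some vectors $\alpha,\beta$ and commuting matrices $A_i$. In one direction, the shifts act on the finite-dimensional span of all shifts of $g$. The other direction is the Cayley–Hamilton theorem. Causal independence models (Zhang and Poole 1996) have this form with stochastic matrices, so recurrence can be read as causal independence with signed weights.

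**Example 2.** Let $g(d)=\operatorname{sigmoid}(w_0+wd)$ with $w\ne0$. Put $x_a=e^{wa}$ and $y_b=e^{-w_0-wb}$. Then $g(a+b)=x_a/(x_a+y_b)$, and Cauchy's determinant formula gives

$$\det[g(a+b)]_{0\le a,b\le M}=\prod_ax_a\cdot\frac{\prod_{a<b}(x_b-x_a)(y_b-y_a)}{\prod_{a,b}(x_a+y_b)}\ne0 .$$

Hence $r_g(M)=M+1$.

Every aggregator behaves like one of these two examples, at least for infinitely many $M$.

**Proposition 1.** *If $g$ is recurrent, then $r_g$ is bounded. Otherwise $r_g(M)>M/2$ for infinitely many $M$.*

*Proof.* The first claim is immediate. For the second, suppose $g$ has no recurrence in direction $i$. Given $M_0$, we find a suitable $M\ge M_0$.

If $r_g(M_0)>M_0$, take $M=M_0$. Otherwise there is a nonzero $p$ of degree at most $M_0$ such that $f=p(\sigma_i)g$ vanishes on the $M_0$-box. Since $f\ne0$, we can choose a coordinatewise minimal $d$ with $f(d)\ne0$. Its largest coordinate $\ell=d_j$ exceeds $M_0$.

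By minimality, the matrix $[f(d-be_j+ae_j)]_{0\le a,b\le\ell}$ is triangular with nonzero diagonal. So $f,\sigma_jf,\dots,\sigma_j^\ell f$ are independent on the $\ell$-box.

Suppose $p'(\sigma_j)g$ vanished on the $2\ell$-box for a nonzero polynomial $p'$ of degree at most $\ell$. Then $p'(\sigma_j)f=p(\sigma_i)p'(\sigma_j)g$ would vanish on the $\ell$-box, a contradiction. Therefore $r_g(2\ell)>\ell$. □

### Inference with Recurrent Aggregators

The next algorithm follows the domain recursion of Van den Broeck (2011), in the form that Sun et al. (2026) use for counting quantifiers. We replace their bounded counters with remainders modulo a recurrence.

**Proposition 2.** *Fix a two-variable network whose local aggregations have $K$ arguments in total. If their aggregators all satisfy $r_g(N)\le r$, then $P_N(q)$ can be computed in time $(N+1)^{O((r+1)^K)}$. The global aggregators may be arbitrary.*

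*Proof.* We sum over the assignments to the nodes without logical variables that make $Q$ true. Fix one of them. The *type* of an individual $u$ is the assignment to all atoms $S(u)$ and $R(u,u)$. The *link* of $u\ne v$ is the assignment to all atoms $R(u,v)$ and $R(v,u)$.

*A generating polynomial.* Give each individual $u$ a tuple $X_u$ of $K$ indeterminates, one per local count. Let $Y$ have one indeterminate per global count. For individuals $u,v$ of types $s,t$, define

$$E_{st}(X_u,X_v,Y)=\sum_{\text{links}}w\,X_u^{a}X_v^{a'}Y^{c}.$$

Here $w$ is the product of the table probabilities of the link's atoms. The vectors $a,a'\in\{0,1\}^K$ record which local formulae hold at $(u,v)$ and at $(v,u)$. The vector $c$ is the contribution of these two pairs to the global counts. Note that $E_{st}(X,X',Y)=E_{ts}(X',X,Y)$.

For a type $t$, let $w_t,a_t,c_t$ be the corresponding data for the type's atoms and the pair $(u,u)$. Let $\gamma_t(d)$ be the product over the local aggregations, at counts $d$, of $g$ or $1-g$ according to the child's value in $t$. Let $\Lambda_t$ be the $\mathbb Q[Y]$-linear map $X^d\mapsto w_tY^{c_t}\gamma_t(d+a_t)$. For types $t_1,\dots,t_N$, consider

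$$(\Lambda_{t_1}\otimes\dots\otimes\Lambda_{t_N})\prod_{u<v}E_{t_ut_v}(X_u,X_v,Y).\tag{1}$$

Multiply its coefficient of $Y^c$ by the conditional probabilities of the nodes without logical variables, which depend only on $c$. The result is the probability of the worlds with these types and global counts $c$. It therefore suffices to compute (1) for each of the polynomially many multisets of types.

*Reducing the counts.* Suppose local count $j$ is argument $i$ of $g$. There is a monic $p$ of degree at most $r_g(N)$ with $p(\sigma_i)g=0$ on the $N$-box. Put $p_j(z)=(z-1)p(z)$. Then $p_j(\sigma_i)$ annihilates both $g$ and $1-g$ at the points of the $N$-box whose $i$-th coordinate is below $N$.

Consequently, $\Lambda_t$ annihilates every multiple of $p_j$ (in the $j$-th indeterminate) that has degree below $N$ in each of the $K$ indeterminates. The product in (1) obeys this degree bound, and long division preserves it. We may thus reduce modulo all the $p_j$, for every individual, without changing (1).

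*The recursion.* A *state* is a type together with a reduced monomial. There are $O((r+1)^K)$ states. For a multiset $\mu$ of at most $N$ states, define $\Phi(\mu)$ as in (1) on $|\mu|$ individuals, but multiply the product by their monomials and reduce it before applying the maps $\Lambda$. We have $\Phi(\emptyset)=1$, and (1) is the case in which all monomials are 1.

To compute $\Phi(\mu)$, pick an individual $u$. Multiply in the factor for $\{u,v\}$ for each other $v$ in turn, reducing each time. Merge terms that agree on the monomial of $u$ and on the multiset of states of the individuals already treated. This is valid because the remaining factors are symmetric under permuting those individuals along with their types. Finally, apply $\Lambda_{t_u}$. This writes $\Phi(\mu)$ as a $\mathbb Q[Y]$-combination of values $\Phi(\mu')$ with $|\mu'|=|\mu|-1$.

There are $(N+1)^{O((r+1)^K)}$ multisets, and each polynomial in $Y$ has polynomially many terms. The table entries, the required values of $g$ and the coefficients of the $p_j$ form a polynomially long list of rationals of polynomial bit length. Every number computed is a sum of $2^{\mathrm{poly}(N)}$ products of polynomially many of them, so it also has polynomial bit length. □

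Evidence on PRVs with one logical variable only restricts the types, so the same bound holds for conditional probabilities given such evidence.

Some networks need no recurrence at all.

**Proposition 3.** *If no formula of a two-variable network contains an atom of the form $R(y,x)$, then $P_N(q)$ is computable in polynomial time, whatever the aggregators.*

*Proof.* Each link splits into two independent halves, so $E_{st}(X,X',Y)=E'_{st}(X,Y)E'_{ts}(X',Y)$ for suitable polynomials $E'$. Then (1) equals $\prod_u\Lambda_{t_u}\big(\prod_{v\ne u}E'_{t_ut_v}\big)$. Each inner product has a fixed number of indeterminates and can be expanded directly. □

This covers the model of happiness and kind friends in Kazemi et al. (2014), when the friendship atoms are independent. The difficulty arises when both members of a pair aggregate over what happens between them.

## Non-Recurrent Aggregators

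### Linear Orders from Aggregation

A **tournament** is a relation that holds in exactly one direction between any two distinct individuals. We take tournaments to be reflexive. Let $\deg_T(u)$ be the number of $v\ne u$ with $T(u,v)$, and let $\delta(T,U)$ be the number of unordered pairs on which tournaments $T$ and $U$ disagree.

Two variables suffice to say that $T$ is a tournament, but transitivity needs three. An aggregator can read the degrees, and we use this to cancel the intransitive tournaments.

**Example 3.** Fix a tournament $T$ on two individuals and a function $h$. Give a second tournament $U$ the weight $(-1)^{\delta(T,U)}\prod_uh(\deg_Tu,\deg_Uu)$. The two choices of $U$ have total weight $h(0,0)h(1,1)-h(0,1)h(1,0)$, which is a determinant.

The general case combines the tournament expansion of Vandermonde's determinant (Gessel 1979) with the argument behind Andréief's determinant identity.

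**Proposition 4.** *Let $h$ be an $n\times n$ matrix indexed from 0, and let $T$ be a tournament on $n$ individuals. Summing over all tournaments $U$ on these individuals,*

$$\sum_U(-1)^{\delta(T,U)}\prod_uh(\deg_Tu,\deg_Uu)=\begin{cases}\det h&\text{if $T$ is a linear order,}\\0&\text{otherwise.}\end{cases}$$

*Proof.* Choosing one term from each factor on the left below orients each pair, so

$$\prod_{u\ne v:\,T(u,v)}(z_u-z_v)=\sum_U(-1)^{\delta(T,U)}\prod_uz_u^{\deg_Uu}.$$

The left side is $\pm\det[z_u^b]_{u,\,0\le b<n}$. Apply the linear map that sends $\prod_uz_u^{b_u}$ to $\prod_uh(\deg_Tu,b_u)$. The required sum is then $\pm\det[h(\deg_Tu,b)]_{u,b}$.

This determinant is zero if two degrees coincide. The degrees are all distinct exactly when $T$ is a linear order, as one sees by repeatedly removing the individual of largest degree. In that case, number the individuals by their degrees. The product becomes $\prod_{u>v}(z_u-z_v)$, so the sign is positive and the sum is $\det h$. □

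### A Network That Counts Ordered Models

We need to realize a nonsingular $h$ using an arbitrary $g$. To do so, we let two children read $\deg_Tu$ and $\deg_Uu$, and add the same random vector to the counts of both. This makes $h$ a Gram matrix.

**Definition 2.** The **order network** for a $k$-argument aggregator $g$ has the following nodes, where $1\le l\le k$, $s\in\{1,2\}$ and $0\le t\le m+2$.

- The roots are independent fair coins. They are the predicates $R_1,\dots,R_m$ of Fact 1, the relations $U_s(x,y)$ and $B_s(x,y)$, and the **flags** $C_l(x)$, $D_l(x)$ and $O_{t,l}(x)$.

- For $W\in\{T_s,U_s\}$, the node $S_W(x)$ is a local aggregation with $g$. Its $l$-th formula is
$$\big(C_l(y)\wedge x\ne y\wedge W(x,y)\big)\vee\big(D_l(y)\wedge B_s(x,y)\big).$$

- The node $Q_t$ is a global aggregation with $g$. Its $l$-th formula is
$$\big(C_l(x)\wedge C_l(y)\wedge G_t(x,y)\big)\vee\big(O_{t,l}(x)\wedge x=y\big).$$

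Here $G_t$ is the atom of $R_t$ for $1\le t\le m$, and $G_{m+s}$ is $T_s(x,y)\wedge\neg U_s(x,y)$. The formula $G_0$ is the negation of

$$\psi(x,y)\wedge\bigwedge_{W\in\{T_1,U_1,T_2,U_2\}}\Big(S_W(x)\wedge W(x,x)\wedge\big(x\ne y\to(W(x,y)\leftrightarrow\neg W(y,x))\big)\Big).$$

Number the nonempty sets of flags $1,\dots,J$ and call them **sorts**. A **census** $\mu\in\mathbb N^J$ gives the number of individuals of each sort, and $|\mu|=\sum_j\mu_j$. Let $\pi(\mu)$ be the probability that all the $Q_t$ are true, given an assignment to the flags with census $\mu$. Individuals without flags are never counted, so $\pi(\mu)$ does not depend on how many of them there are.

**Proposition 5.** *Suppose $r_g(M)>n^2$. In time polynomial in $n+M$, one can write every $Z_n(c)$ as an explicit rational linear combination of values $\pi(\mu)$ with $|\mu|\le n+k(m+4)M$.*

*Proof.* Choose $i$ so that $g,\sigma_ig,\dots,\sigma_i^{n^2}g$ are independent on the $M$-box. We give each individual at most one flag:

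- $n$ individuals, called *cells*, have flag $C_i$;
- for each $l$, $M$ individuals have flag $D_l$;
- $o_{t,l}$ individuals have flag $O_{t,l}$, where each vector $o_t=(o_{t,1},\dots,o_{t,k})$ ranges over the $M$-box.

Write $\mu(o)$ for this census. Let $\kappa_t\in\{0,\dots,n^2\}$ be the number of pairs of cells satisfying $G_t$. The distribution of $\kappa=(\kappa_0,\dots,\kappa_{m+2})$ does not depend on $o$.

*Recovering the distribution of $\kappa$.* By the definition of $Q_t$,

$$\pi(\mu(o))=\sum_\kappa P(\kappa)\prod_tg(\kappa_te_i+o_t).$$

The matrix $[g(ae_i+d)]$, with rows $0\le a\le n^2$ and columns $d$ in the $M$-box, has full row rank. Compute a right inverse $\Gamma$. Then

$$P(\kappa)=\sum_o\pi(\mu(o))\prod_t\Gamma(o_t,\kappa_t).\tag{2}$$

This sum has $(M+1)^{k(m+3)}$ terms.

*Recovering $Z_n$.* For $d$ in the $M$-box, let $\omega(d)=\prod_l\binom M{d_l}2^{-M}>0$. Define

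$$h(a,b)=\sum_d\omega(d)\,g(d+ae_i)\,g(d+be_i),\qquad0\le a,b<n.$$

This is the Gram matrix of linearly independent functions, so $\det h>0$.

Condition on the ground atoms of $R_1,\dots,R_m,U_1,U_2$ over the cells. If there are $\eta$ such atoms, each assignment has probability $2^{-\eta}$. The event $\kappa_0=0$ is impossible unless the assignment satisfies $\forall x\forall y\,\psi$ and makes $T_1,U_1,T_2,U_2$ tournaments. In that case $\kappa_{m+s}=\delta(T_s,U_s)$, and $\kappa_0=0$ says that all $S_W(u)$ are true on the cells.

For a cell $u$, let $d_l$ count the individuals $v$ with flag $D_l$ for which $B_s(u,v)$ holds. The vector $d$ has distribution $\omega$, independently for each $u$ and $s$. The nodes $S_{T_s}(u)$ and $S_{U_s}(u)$ receive the counts $d+\deg_{T_s}(u)e_i$ and $d+\deg_{U_s}(u)e_i$. So the conditional probability of $\kappa_0=0$ is

$$\prod_{s=1}^2\prod_uh(\deg_{T_s}u,\deg_{U_s}u).$$

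Applying Proposition 4 to the sums over $U_1$ and $U_2$ gives

$$\sum_{\delta_1,\delta_2}(-1)^{\delta_1+\delta_2}P\big(\kappa=(0,c,\delta_1,\delta_2)\big)=2^{-\eta}(\det h)^2\,Z_n(c).\tag{3}$$

Substituting (2) into (3) gives the required combination. □

### Inference Without Evidence

Proposition 5 assumes that the flags are observed. We now show that varying the population size is enough. We make each census contribute to $P_N(q)$ at its own exponential rate, and then separate the rates.

**Proposition 6.** *The order network can be extended by tables and one further aggregation, which may be either AND or RLR, so that it has a node $Q$ with the following property. Given an oracle for $N\mapsto P_N(q)$, any $\pi(\mu)$ can be computed to within $2^{-\beta}$ in time polynomial in $|\mu|+\beta$.*

*Proof.* Let $p_1<\dots<p_J$ be the first $J$ primes, and put $\lambda(\mu)=\prod_jp_j^{-\mu_j}$. Different censuses have different values of $\lambda$. With $\gamma=\lceil\log_2p_J\rceil$ we have $J+1\le2^\gamma$ and

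$$2^{-\gamma|\mu|}\le\lambda(\mu)\le2^{-|\mu|}.$$

*The extension.* We add a node $Q^*$ in one of two ways.

- With AND: add a table node $V(x,y)$ that is true with probability $1/p_j$ if $x$ has sort $j$, and with probability 1 if $x$ has no flag. Let $Q^*$ be the AND of all its instances. Given the flags, $Q^*$ has probability $\lambda(\mu)^N$.
- With RLR: give $Q^*$ the WPFs $\langle\{x,y\},\mathit{True},-\ln2\rangle$ and $\langle\{x,y\},x\text{ has sort }j,-\ln p_j\rangle$. Given the flags, its probability is $\theta/(1+\theta)$ with $\theta=2^{-N^2}\lambda(\mu)^N$. After multiplication by $2^{N^2}$, this is within $2^{-N^2}$ of $\lambda(\mu)^N$.

Let $Q$ have probability $2/3$ if $Q^*$ and all the $Q_t$ are true, and $1/2$ otherwise. That conjunction then has probability $6P_N(q)-3$. Given the flags, $Q^*$ is independent of the $Q_t$. In both versions, therefore, $P_N(q)$ determines

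$$\xi(N)=\sum_\mu\frac{N(N-1)\cdots(N-|\mu|+1)}{\mu_1!\cdots\mu_J!}\,\lambda(\mu)^N\pi(\mu)\tag{4}$$

to within $(J+1)^N2^{-N^2}$.

*Discarding large censuses.* Let $\mu_*$ be the desired census. Put $u=|\mu_*|$, $\lambda_*=\lambda(\mu_*)$ and $H=2\gamma u+2$. Let $\xi_H$ be the part of (4) with $|\mu|\le H$. Choose $N_0=O(u+1)$ so that all $N\ge N_0$ satisfy $N\ge\gamma(u+1)+1$ and $JN\le2^{N/2}$.

For such $N$, the error above is at most $2^{-N(\gamma u+1)}\le2^{-N}\lambda_*^N$. The terms of (4) with $|\mu|=t$ sum to at most $(JN2^{-N})^t\le2^{-tN/2}$. Hence those with $|\mu|>H$ sum to at most $2^{-HN/2}\le2^{-N}\lambda_*^N$. So the oracle gives $\xi_H(N)$ to within $2^{1-N}\lambda_*^N$.

*Cancelling the other small censuses.* Define

$$\chi(z)=\prod_{|\mu|\le H,\ \mu\ne\mu_*}(z-\lambda(\mu))^{H+1}=\sum_{a=0}^\ell\chi_az^a.$$

Then $\ell\le(H+1)^{J+1}$ and $\sum_a|\chi_a|\le2^\ell$. The term of $\xi_H$ indexed by $\mu$ is $\lambda(\mu)^N$ times a polynomial in $N$ of degree at most $H$. Applying $\chi$ to the shift in $N$ annihilates every term except that of $\mu_*$:

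$$\sum_a\chi_a\,\xi_H(N+a)=b(N)\,\lambda_*^N\,\pi(\mu_*).\tag{5}$$

Here $b$ is an explicitly computable polynomial of degree $u$, with leading coefficient $\chi(\lambda_*)/\prod_j\mu_{*j}!\ne0$. Its coefficients have a common denominator $\rho$ whose bit length is polynomial in $u$.

Among the first $u+1$ integers $N\ge\max(N_0,\ \beta+\ell+1+\log_2\rho)$, choose one with $b(N)\ne0$. Then $|b(N)|\ge1/\rho$. Solving (5) for $\pi(\mu_*)$ with the approximate values of $\xi_H$ gives error at most $\rho\,2^{\ell+1-N}\le2^{-\beta}$. All the population sizes queried are polynomial in $u+\beta$. □

## A Dichotomy for Aggregators

**Theorem 1.** *Let $g$ be an aggregator.*

*(a) If $g$ is recurrent, then it is liftable. More generally, inference is polynomial in every two-variable network whose local aggregators are all recurrent.*

*(b) If $g$ is not recurrent, there is a two-variable network with aggregators $g$ and AND for which $P_N(q)$ is not computable in polynomial time, provided that some #P₁ function is hard almost everywhere.*

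*(c) If $r_g(M)\ge M^\varepsilon$ for some $\varepsilon>0$ and all large $M$, then computing $P_N(q)$ in that network is #P₁-hard.*

*Proof.* Part (a) follows from Propositions 1 and 2.

For the other parts, take the network of Proposition 6 with AND, and let $f\in$ #P₁. By Fact 1 there is an integer $c\ge1$ such that $f(z)$ is computable in polynomial time from tables $Z_n$ with $n^2\le(z+2)^c$. Suppose we have an $M$ with

$$r_g(M)>(z+2)^c.\tag{6}$$

Proposition 5 writes each entry of these tables as a linear combination of values $\pi(\mu)$, with coefficients of polynomial bit length. The entries are integers, so polynomially many bits of each $\pi(\mu)$ determine them by rounding. Proposition 6 supplies these bits. Thus $f(z)$ is computable in time polynomial in $z+M$ with an oracle for $P_N(q)$.

Under the hypothesis of (c), an $M$ polynomial in $z$ satisfies (6) for every $z$. This proves (c).

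For (b), put $M(z)=2(z+3)^c$. Proposition 1 gives arbitrarily large $M'$ with $r_g(M')>M'/2$. For each, let $z$ be the largest integer with $2(z+2)^c\le M'$. Then $M(z)>M'$, so $M(z)$ satisfies (6). Hence $M(z)$ satisfies (6) for infinitely many $z$.

Suppose inference were polynomial. On input $z$, test (6) for $M(z)$. Use the reduction if the test succeeds, and exhaustive counting if it fails. This algorithm computes $f$ and meets a polynomial time bound on infinitely many inputs. Since $f$ was arbitrary, no #P₁ function would be hard almost everywhere. □

For RLR, neither AND nor any other deterministic node is needed.

**Theorem 2.** *There is a two-variable network in which every node is an RLR, with fixed weights that are logarithms of rationals, for which computing $P_N(q)$ is #P₁-hard.*

*Proof.* Take $g(d)=\operatorname{sigmoid}(d\ln2)$, which has $r_g(M)=M+1$ by Example 2. Repeat the proof of Theorem 1(c) with the RLR version of Proposition 6.

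The fair coins are RLR nodes without WPFs. Each aggregation with $g$ is one WPF of weight $\ln2$. The final table is the WPF $\langle\{\},Q^*\wedge\bigwedge_tQ_t,\ln2\rangle$.

Equality is not needed in the WPFs. If $F^0$ and $F^1$ result from replacing $x=y$ in $F$ by *False* and *True*, then $\sum_yF(x,y)=\sum_yF^0(x,y)-F^0(x,x)+F^1(x,x)$. □

Buchman and Poole (2015) studied when MLNs can represent aggregators. Theorem 2 gives a computational obstruction that does not depend on the form of the translation. Unless all of #P₁ is computable in polynomial time, inference in this network has no polynomial-time reduction to inference in a fixed two-variable MLN, even one with auxiliary predicates and counting quantifiers.

Linear recurrences also appear in dichotomies for Holant problems (Cai, Guo, and Williams 2016). There the input is an arbitrary graph, which carries the hard instance. Here the only input is a population size, and the aggregator has to create the structure.

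## Classifying Well-Known Aggregators

We now apply Theorem 1 to the aggregators considered by Kazemi et al. (2014). We write $n_T$ and $n_F$ for the counts of true and false parents. They may be taken over a subpopulation, such as a person's friends. Independence of the shifts on one line of the $M$-box implies independence on the box, so lower bounds on the order can be checked on a line.

**OR, AND, more than $t$ *True*s, and max > $t$.** Each is a function of one count and is eventually constant. It is annihilated by $\sigma^a(\sigma-1)$ for some $a$, so it is liftable.

**Noisy-OR and noisy-AND.** These have the form $\alpha+\beta\lambda^d$. They are annihilated by $(\sigma-1)(\sigma-\lambda)$, so they are liftable.

**Logistic aggregators.** If any count has nonzero weight, Example 2 gives $r_g(M)>M$, and the aggregator is #P₁-hard. This includes the RLR approximations of OR and AND at every finite accuracy, although the aggregators they approximate are liftable.

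**More than $t$% *True*s, and majority.** Let $0<t<100$, and fix $n_F=\lfloor\varepsilon M\rfloor$ for a small constant $\varepsilon>0$. As a function of $n_T$, the aggregator is 0 below some $\ell\le M$ with $\ell=\Theta(M)$, and is 1 at $\ell$. The matrix $[g(a+b,n_F)]_{0\le a,b\le\ell}$ is zero above its antidiagonal and one on it. Thus $r_g(M)>\ell$, and the aggregator is #P₁-hard. This parallels the undecidability of two-variable logic with percentage quantifiers (Bednarczyk et al. 2021).

**Mean > $t$ and mode = $t$.** Assume the range has values on both sides of $t$ in the first case, and contains $t$ and another value in the second. Set all counts except the two relevant ones to zero. The preceding argument then shows #P₁-hardness.

**Proportion.** Let $g=n_T/(n_T+n_F)$, with any value at $(0,0)$. Fixing $n_T=1$ gives the nonsingular Hilbert matrix $[1/(1+a+b)]$, so this aggregator is #P₁-hard.

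For deterministic aggregators, recurrence has a logical description.

**Proposition 7.** *A $\{0,1\}$-valued aggregator is recurrent if and only if it is a finite Boolean combination of conditions $d_i\ge t$ and $d_i\equiv a\pmod p$.*

*Proof.* Such a combination is annihilated by $\sigma_i^t(\sigma_i^p-1)$, where $t$ bounds its thresholds and $p$ is a common multiple of its moduli.

Conversely, suppose $g$ has a monic recurrence of degree $r$ in every direction. Along any line parallel to an axis, $r$ consecutive values determine the next. There are at most $2^r$ such windows. So from position $t=2^r$ on, the values are periodic with period dividing $p=(2^r)!$. Hence $g(d)$ depends only on the numbers $\min(d_i,t)$ and $d_i\bmod p$. □

Under the assumption of Theorem 1(b), the thresholds of Kuželka (2021) and the modular conditions of Sun et al. (2026) therefore generate all liftable deterministic aggregators.

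## Beyond Fixed Aggregators of Large Order

Aggregators are sometimes rescaled with the population size (Weitkämper 2021). Proposition 2 applies unchanged to a polynomial-time computable family $g_N$. So does Proposition 5, because adding individuals without flags puts all its censuses in one population of size $N=n+k(m+4)M$.

**Example 4.** Let $g_N(d)=\operatorname{sigmoid}(d\ln(1+1/N))$, whose weight is of order $1/N$. Example 2 gives $r_{g_N}(M)=M+1$. Taking $M=n^2$ in Proposition 5 shows that inference with observed flags is still #P₁-hard.

Some non-recurrent aggregators have large order only rarely. This is why Theorem 1(b) assumes hardness almost everywhere.

**Example 5.** Let $a_1=1$ and $a_{j+1}=2^{2^{a_j}}$, and let $g$ be the indicator of $\{a_1,a_2,\dots\}$. It is not recurrent, by Proposition 7. However, $r_g(M)\le a_j+1$ whenever $M<a_{j+1}-a_j-1$. For large $j$, a polynomial-time reduction on input $z=2^{a_j}$ can only ask about such population sizes. Proposition 2 answers these queries in time $2^{(\log z)^{O(1)}}$. If $g$ were #P₁-hard in the ordinary sense, every #P₁ function would be computable in quasi-polynomial time on infinitely many inputs.

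## Conclusion

The choice of an aggregator determines both how a model's predictions change with population size and whether they can be computed. For two-variable networks, we answered three questions about this choice:

- Which aggregators always allow lifted inference? The recurrent ones, and no others if #P₁ is hard almost everywhere.
- Does RLR inherit the tractability of MLNs? It does not, unless all of #P₁ is computable in polynomial time.
- Can an aggregator be replaced by a close approximation at no computational cost? Not in general: OR is liftable, while its RLR approximations are #P₁-hard.

Two problems remain open. One is to classify individual networks, since Proposition 3 shows that some uses of a hard aggregator are harmless. The other is approximation. Our reductions need polynomially many bits of the answer, and forward sampling already estimates $P_N(q)$ to small additive error. We do not know whether conditional probabilities in two-variable RLR networks can be approximated efficiently given unlikely evidence.
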